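\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\klat}{\kappa_{\mathrm{lat}}}
\newcommand{\ksph}{\kappa_{\mathrm{sph}}}

\begin{document}

\title{How Many Copies Remove the Hash Boundary?\\
Bucket Indexes for Euclidean Near Neighbor Search without False Negatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hash index for approximate near neighbor search should be small, should answer in sub-linear time, and should not lose a near point across a bucket boundary. We determine, up to a constant factor in the query exponent, how far these goals are compatible. Call a bucket index boundary-free if every query reaches every data point within a given radius. Fix an approximation ratio $c>1$ and a constant $\kappa>0$. Allow $\kappa d/\ln n$ copies of each of $n$ points in $\R^d$, where $d=\omega(\log n)$ and $d=n^{o(1)}$. Among indexes whose bucket regions depend on the data through $o(n\log n)$ bits, the best boundary-free query exponent lies between $\chi$ and $7\chi$, where $\chi=\min\{1,\max\{1/c^2,1/(c\sqrt{\kappa})\}\}$. The upper bound is an efficient index for worst-case data. The lower bound allows regions of any shape and any assignment of points to buckets. On Gaussian data we find the exact threshold: an exponent below one is possible if and only if $\kappa>\ln(c^2/(c^2-1))$. There we also determine the necessary number of copies within a factor of three for every exponent strictly between $(2c^2-1)/c^4$ and $1$. A single copy attains all of these exponents when false negatives are tolerated.
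\end{abstract}

\begin{IEEEkeywords}
Locality Sensitive Hashing, Approximate Nearest Neighbor Search, False Negatives, Lower Bounds
\end{IEEEkeywords}

\section{Introduction}

Near neighbor search asks for a data point close to a query point. In high dimensions it is usually relaxed to $(r,c)$-NN search: if some point lies within distance $r$ of the query, any point within $cr$ may be returned. Locality-sensitive hashing (LSH) \cite{IM98,DIIM04} solves this problem by putting every point into $L$ buckets and reading a few buckets per query. Its efficiency is summarized by $L$ and by the exponent $\rho$ in the query cost $n^\rho$.

Tian, Zhao and Zhou \cite{DBLSH} describe a dilemma in the design of such indexes. Static buckets need many copies, and they separate close points that fall on opposite sides of a boundary. Several remedies for these two defects make the query cost linear. Their method, DB-LSH, centers a window at the query in each of $L$ random projections. It aims at a small index, no boundary effect and sub-linear cost all at once.

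DB-LSH removes the boundary in the projected spaces. A near point can still be projected outside every window, and the guaranteed success probability is a constant. Its time bound also charges $O(\log n)$ for each candidate reported by a tree, whatever the number of leaves inspected. So the question behind that work remains: \emph{how many copies are needed to remove the boundary effect completely, at a given query cost?}

The two extremes are understood. With one copy the problem is isoperimetric, as in the theory of sparse partitions \cite{Filtser}. With $n^{o(1)}$ copies, Wei \cite{Wei} removes false negatives at no loss in the hashing exponents. The range in between contains the indexes whose size is proportional to that of the data. It is not settled by isoperimetry, because two halfspaces can cover a ball without either one containing a neighborhood of its center. It is not settled by the usual hashing lower bounds either, since these also apply to indexes that may fail.

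We show that the governing parameter is
\[
\kappa=L\ln n/d ,
\]
which up to a constant factor is the number of index bits per coordinate of the dataset. Put
\begin{equation}\label{eq:chi}
\chi(c,\kappa)=\min\Bigl\{1,\ \max\Bigl\{\frac1{c^2},\frac1{c\sqrt\kappa}\Bigr\}\Bigr\}.
\end{equation}

\begin{table*}[t]
\centering
\caption{Near-Linear-Size Indexes for Worst-Case Euclidean Data, with $d=\omega(\log n)$ and $d=n^{o(1)}$}
\label{tab:compare}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Result} & \textbf{False negatives} & \textbf{Copies per point} & \textbf{Query exponent}\\
\hline
Christiani \cite{Christiani} & possible & $n^{o(1)}$ & $4c^2/(c^2+1)^2$\\
\hline
Andoni et al.\ \cite{ALRW} & possible & $n^{o(1)}$ & $(2c^2-1)/c^4$\\
\hline
Wei \cite{Wei} & none & $n^{o(1)}$ & $(2c^2-1)/c^4$\\
\hline
\textbf{This paper, upper bound} & none & $\kappa d/\ln n$ & $\le 7\chi(c,\kappa)$\\
\hline
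\textbf{This paper, every succinct bucket scheme} & none & $\kappa d/\ln n$ & $\ge\chi(c,\kappa)$\\
\hline
\end{tabular}
\end{table*}

Our contributions are listed below and compared with earlier work in Table~\ref{tab:compare}. They concern a single radius, fixed $c$ and $\kappa$, and dimensions $d=\omega(\log n)$, $d=n^{o(1)}$. The lower bounds hold for \emph{succinct} bucket schemes, whose regions depend on the data through $o(n\log n)$ bits (Section~\ref{sec:prelim}).

\begin{itemize}
\item We prove that the optimal query exponent without false negatives is between $\chi$ and $7\chi$ (Theorem~\ref{th:main}). For large $c$, sub-linear cost therefore begins at $\Theta(d/(c^2\log n))$ copies. Exponent $O(1/c)$ takes $\Theta(d/\log n)$ copies, and exponent $O(1/c^2)$ takes $\Theta(c^2d/\log n)$.

\item We give an index, BF-LSH, for worst-case data (Theorem~\ref{th:index}). For every $c>1$ it has no false negatives and sub-linear expected query time, with tables of $O(nd)$ bits.

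\item We prove a covering theorem for Gaussian space (Theorem~\ref{th:cover}). It bounds the number of small sets, of arbitrary shape and from a family of bounded total measure, needed to cover a ball around a typical point. All our lower bounds follow from it.

\item On Gaussian data we show that an exponent below one is possible exactly when $\kappa>\ln(c^2/(c^2-1))$. We also determine the optimal $\kappa$ within a factor of three along the whole trade-off (Theorem~\ref{th:sharp}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:method} presents BF-LSH. Section~\ref{sec:theory} analyzes it and proves the lower bound. Section~\ref{sec:gauss} treats Gaussian data, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Mainstream LSH Methods}

\noindent\textbf{Methods with false negatives.}
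The optimal data-independent LSH exponent in Euclidean space is $1/c^2$ \cite{AI06,OWZ}. Probing many buckets reduces the space \cite{Panigrahy,Christiani}. At space $n^{1+o(1)}$, Andoni, Laarhoven, Razenshteyn and Waingarten \cite{ALRW} obtain the exponent $(2c^2-1)/c^4$. They use hypercontractivity to prove it optimal for data-independent lists of points. The term $1/c^2$ in \eqref{eq:chi} is this known barrier; our new term is $1/(c\sqrt\kappa)$. McCauley \cite{McCauley} goes below their exponent by storing lists implicitly, which is outside the bucket model. Restrictions on description complexity were used for data-dependent lower bounds in \cite{Pestov,AR16}.

\noindent\textbf{Methods without false negatives.}
Pagh \cite{Pagh}, Ahle \cite{Ahle} and Wei \cite{Wei} construct Las Vegas indexes, and the last of these matches \cite{ALRW} up to $n^{o(1)}$ factors. We do not improve that limiting exponent. We determine how many copies are needed to approach it within a constant factor, and what happens with fewer. The splitting of $\R^d$ into orthogonal blocks that we use appears in \cite{SW17,Wei}.

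\subsection{Additional Related Methods}

\noindent\textbf{Partitions and signatures.}
A sparse partition, or consistent hash, assigns one bucket to each point. If buckets are $\Gamma$ times wider than a query ball, the optimal number of buckets met by the ball is $e^{\Theta(d/\Gamma)}$ up to polynomial factors \cite{Filtser,Czumaj}. Ingber, Courtade and Weissman \cite{ICW} compress a Gaussian vector to a signature that supports similarity tests without false negatives. In our notation their optimal rate is $\ln(c^2/(c^2-1))$ nats per coordinate. A related space bound for membership filters appears in \cite{CapCover}. Our threshold equals their rate, and its necessity is in the spirit of their converse. Our results add that any larger rate supports sub-linear \emph{search}, and they give the trade-off above the threshold.

\noindent\textbf{Redundant assignment.}
SPANN \cite{SPANN}, SOAR \cite{SOAR} and RAIRS \cite{RAIRS} store a vector in several inverted lists. RAIRS prefers a second residual opposite to the first, as the first step of our rule does. We iterate such steps with lengths that give a worst-case covering guarantee. The iteration also resembles noise shaping in multiple-description coding \cite{OZ} and the shrinking balls of geometric descent \cite{BLS}.

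\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Definitions}

The dataset $\DD\subset\R^d$ has $n$ points. We write $\Ball(o,r)$ for the closed Euclidean ball and $\gamma$ for the standard Gaussian measure.

\begin{definition}[$(r,c)$-NN Search]
Given $q\in\R^d$, return a point of $\DD\cap\Ball(q,cr)$, or return nothing. The second answer is allowed only if $\DD\cap\Ball(q,r)$ is empty.
\end{definition}

\begin{definition}[Bucket Index]
A bucket index is a finite set of buckets $z$, each with a Borel \emph{region} $B_z\subseteq\R^d$ and a \emph{list} $\DD_z\subseteq\DD$. Its \emph{size} is $\sum_z|\DD_z|$. A query $q$ probes the buckets with $q\in B_z$. Its \emph{work} is
\[
W(q)=\sum_{z:\,q\in B_z}(1+|\DD_z|).
\]
Its \emph{cost} is the same sum with list entries within $cr$ of $q$ left out. The index is \emph{boundary-free} at radius $r$ if
\[
\Ball(o,r)\subseteq\bigcup_{z:\,o\in\DD_z}B_z\qquad\text{for all }o\in\DD .
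\]
\end{definition}

A boundary-free index answers every $(r,c)$-NN query correctly, even a query chosen with knowledge of the index.

\begin{definition}[Succinct Scheme]
A scheme builds a bucket index from $\DD$, $r$ and an independent random seed. It is \emph{succinct} if the family of regions is determined by $n,d,r$, the seed and $o(n\log n)$ further bits. These bits and all the lists may depend on $\DD$ in any way.
\end{definition}

The model includes multi-probe hash tables and locality-sensitive filters. It also includes inverted files and leaves of trees whose centroids or bounding boxes fit in $o(n\log n)$ bits. Some restriction is necessary, since otherwise each point $o$ could have a private bucket with region $\Ball(o,r)$. Graph indexes are not covered. Our lower bounds do not charge for locating the probed buckets, but our running times do.

The \emph{Gaussian instance} with ratio $c$ has $n$ data points and one query drawn independently from $\gamma$, and radius
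\[
r=\sqrt{2d}/c=\sqrt{2(1-\alpha)d},\qquad \alpha=1-1/c^2 .
\]

\begin{definition}[Optimal Exponents]\label{def:exp}
Fix $d=d(n)$ with $d=\omega(\log n)$ and $d=n^{o(1)}$. Consider succinct schemes that always produce a boundary-free index of size at most $\kappa nd/\ln n$. Let $\rho_W(c,\kappa)$ be the infimum of $\rho$ such that one of them has expected cost $O(n^\rho)$ for every dataset, radius and query. Let $\rho_G(c,\kappa)$ be the infimum of $\rho$ such that one of them has expected work $O(n^\rho)$ on the Gaussian instance.
\end{definition}

\subsection{Standard Tools}

\noindent\textbf{(F1) Concentration.} For $0<\delta<1$, the shell $S_\delta=\{x:|\|x\|^2-d|\le\delta d\}$ has $\gamma(S_\delta)\ge1-2e^{-\delta^2d/8}$. A uniform unit vector has inner product at least $u>0$ with a fixed unit vector with probability at most $e^{-du^2/2}$. The ball of radius $\sqrt d$ has volume between $(2\pi e)^{d/2}e^{-o(d)}$ and $(2\pi e)^{d/2}$.

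\noindent\textbf{(F2) Projections \cite{DG}.} The projection of $v\in\R^N$ onto a random $j$-dimensional subspace has squared length below $(1-\delta)\frac jN\|v\|^2$ with probability at most $e^{-j\delta^2/4}$.

\noindent\textbf{(F3) Lattice coverings \cite{Rogers}.} There are lattices $\Lambda_k\subset\R^k$ of covering density $e^{o(k)}$. The covering density is the volume of a ball of the covering radius, divided by $\det\Lambda_k$.

\noindent\textbf{(F4) Gaussian smoothing.} For bounded Borel $f$ and $g\sim\gamma$, let
\[
P_tf(x)=\E f\bigl(e^{-t}x+\sqrt{1-e^{-2t}}\,g\bigr).
\]
These operators form a semigroup and preserve $\gamma$-averages. For $t>0$ the function $u=P_tf$ is smooth, and $\partial_tu=\Delta u-\langle x,\nabla u\rangle$. Nelson's hypercontractive inequality \cite{Nelson} states that $\|P_tf\|_{L^{p'}(\gamma)}\le\|f\|_{L^p(\gamma)}$ for $p>1$ and $p'=1+e^{2t}(p-1)$.

\subsection{An Observation on Missed Queries}

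When one bucket fails to cover a ball of queries, the queries it misses lie in a smaller ball.

\begin{observation}\label{ob:shrink}
Let $0<s<y$, $\lambda=(y-s)/2$, $\|x-z\|\le1$ and $x'=x+\lambda(x-z)$. If $\|u-x\|^2\le s$ and $\|u-z\|^2>1+y$, then $\|u-x'\|^2<s-\lambda^2$.
\end{observation}

\begin{proof}
Expanding the squares gives
\begin{align*}
\|u-x'\|^2&=(1+\lambda)\|u-x\|^2-\lambda\|u-z\|^2\\
&\qquad+\lambda(1+\lambda)\|x-z\|^2\\
&<s-\lambda(y-s)+\lambda^2=s-\lambda^2.\qedhere
\end{align*}
\end{proof}

\section{Our Method}\label{sec:method}

\subsection{Overview of BF-LSH}

Like DB-LSH, BF-LSH searches a region centered at the query in $K$-dimensional projected spaces. Its copies, however, are coordinated. Each new copy of a point is placed so as to serve the queries that miss all its earlier copies.

The method has constants $0<s<y$, a constant integer $k$, and a multiple $K=\Theta(\log n)$ of $k$. They are chosen in Section~\ref{sec:complexity}. Define
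\begin{equation}\label{eq:rec}
s_1=s,\qquad\lambda_j=(y-s_j)/2,\qquad s_{j+1}=s_j-\lambda_j^2 ,
\end{equation}
and let $\ell$ be the first index with $s_{\ell+1}\le0$. We work on a real RAM with the floor operation.

\subsection{Indexing Phase}

\noindent\textbf{Projected spaces.} Let $m=\lceil d/K\rceil$. Pad the points with zeros to dimension $mK$, and rescale so that $r^2=ms$. Apply a uniformly random rotation and cut the coordinates into $m$ blocks. This defines maps $\Pi_1,\dots,\Pi_m$ to $\R^K$ with $\sum_i\|\Pi_iv\|^2=\|v\|^2$.

\noindent\textbf{Tables.} Let $\Lambda\subset\R^K$ be the product of $K/k$ copies of $\Lambda_k$, scaled to covering radius $1$. For $i\le m$ and $j\le\ell$, let $\Lambda_{ij}$ be an independent uniformly random translate of $\Lambda$. Table $(i,j)$ has $n$ slots, and an independently chosen pairwise independent hash function maps $\Lambda_{ij}$ to them. The slots are the buckets, and they store only point identifiers. There are $L=m\ell$ tables, filled by Algorithm~\ref{alg:insert}.

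\begin{algorithm}[htbp]
\caption{Inserting a Point $o$}\label{alg:insert}
\For{$i=1$ \KwTo $m$}{
$x_1\gets\Pi_io$\;
\For{$j=1$ \KwTo $\ell$}{
$z_j\gets$ the point of $\Lambda_{ij}$ nearest to $x_j$\;
add $o$ to the slot of $z_j$ in table $(i,j)$\;
$x_{j+1}\gets x_j+\lambda_j(x_j-z_j)$\;
}}
\end{algorithm}

\subsection{Query Phase}

Algorithm~\ref{alg:query} enumerates the lattice points in a ball around each projection of $q$.

\begin{algorithm}[htbp]
\caption{$(r,c)$-NN Query}\label{alg:query}
\ForEach{table $(i,j)$}{
\ForEach{$z\in\Lambda_{ij}$ with $\|\Pi_iq-z\|^2\le1+y$}{
\ForEach{$o$ in the slot of $z$}{
\lIf{$\|q-o\|\le cr$}{\Return $o$}
}}}
\Return $\varnothing$\;
\end{algorithm}

Each of the $K/k$ factors of the lattice has constant dimension, so a nearest lattice point is found in $O(K)$ time. For the enumeration, each factor offers $K^{O(k)}$ choices. We search the factors depth first. A branch is cut if completing it with the nearest points of the remaining factors would leave the ball. Every surviving branch leads to an output, so the time is $(\log n)^{O(1)}$ per table and per output.

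\section{Theoretical Analysis}\label{sec:theory}

\subsection{Quality Guarantees}

\begin{lemma}\label{le:correct}
BF-LSH is boundary-free at radius $r$ for every outcome of its random choices. Moreover,
\[
\ell\le\Bigl\lceil(4+y)\Bigl(\frac1{y-s}-\frac1y\Bigr)\Bigr\rceil .
\]
\end{lemma}

\begin{proof}
Put $v_j=y-s_j$. Then $v_{j+1}=v_j+v_j^2/4$. As long as $s_j>0$,
\[
\frac1{v_j}-\frac1{v_{j+1}}=\frac1{4+v_j}\ge\frac1{4+y}.
\]
The recursion starts at $1/v_1=1/(y-s)$ and stops once $1/v_{j+1}\le1/y$. This bounds $\ell$.

If $\|q-o\|\le r$, then some block has $\|\Pi_iq-\Pi_io\|^2\le s$. Suppose that $q$ enumerates none of the points $z_1,\dots,z_\ell$ chosen for $o$ in this block. Applying Observation~\ref{ob:shrink} $\ell$ times gives $\|\Pi_iq-x_{\ell+1}\|^2<s_{\ell+1}\le0$, which is impossible.
\end{proof}

\subsection{Complexity Analysis}\label{sec:complexity}

It is convenient to write exponents as $1-\beta^2$. For $0<\beta<(c^2-1)/(c^2+1)$, define the positive number
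\[
\klat(c,\beta)=\frac{2}{c^2(1-\beta)^2-(1-\beta^2)} .
\]

\begin{theorem}\label{th:index}
Fix $c>1$, $0<\beta<(c^2-1)/(c^2+1)$ and $\kappa>\klat(c,\beta)$. For every dimension, dataset and radius, BF-LSH gives a boundary-free index with data-independent regions and $L\le\kappa d/\ln n+O(1)$ copies per point. It uses $O(Ln)+\tilde O(d^2)$ words besides the data and is built in time $\tilde O(nd^2+d^3)$. Every fixed query has expected cost $O(Ln^{1-\beta^2})$ and expected time $O(d^2n^{1-\beta^2})$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Choose $\beta_1>\beta$ in the same range with $\kappa>\klat(c,\beta_1)$. For a small constant $\delta>0$ and a large constant $C\ge8/\delta^2$, put
\[
y=\frac{2(1-\beta_1^2)}C,\quad \sigma=\frac{2(1+\beta_1)^2}C,\quad s=\frac{\sigma}{(1-2\delta)c^2}.
\]
For small $\delta$ we have $s<y$ and $\beta_1^2\ge\beta^2+2\delta$. The bound of Lemma~\ref{le:correct}, divided by $C$, tends to $\klat(c,\beta_1)$ as $\delta\to0$ and $C\to\infty$. We may therefore assume $\ell\le\kappa C$. Let $K$ be the least multiple of $k$ with $K\ge C\ln n$. Then $L=m\ell\le\kappa d/\ln n+\ell$.

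Let $\vartheta=\vol(\Ball(0,1))/\det\Lambda$. Each factor of $\Lambda$ has covering radius $\sqrt{k/K}$. By (F1) and (F3), its determinant is at least $(2\pi e/K)^{k/2}e^{-o(k)}$. The unit ball of $\R^K$ has volume at most $(2\pi e/K)^{K/2}$. Hence $\vartheta\le n^\delta$ if the constant $k$ is large enough.

\emph{Probes.} Averaging over the translation, a table enumerates $\vartheta(1+y)^{K/2}=O(n^{1-\beta_1^2+\delta})$ lattice points.

\emph{Far points.} Fix $o$ with $\|q-o\|>cr$ and a block $i$, and put $e_j=x_j-z_j$. Given the rotation and the earlier translations, $e_j$ is uniform on the Voronoi cell of $\Lambda$. So $e_1,\dots,e_\ell$ are independent of each other and of the rotation. We have $\Pi_iq-z_j=w+e_j$, where
\[
w=\Pi_i(q-o)-\xi,\qquad\xi=\sum_{j'<j}\lambda_{j'}e_{j'} .
\]
Condition on $\xi$ and project $w$ onto a $(K-1)$-dimensional subspace orthogonal to $\xi$. By (F2), except with probability $1/n$,
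\[
\|w\|^2\ge(1-\delta)(1-1/K)c^2s\ge\sigma .
\]
Fix such a $w$, and let $\theta=(\sigma-y)/(2\sigma)\in(0,1)$. If $\|e\|\le1$ and $\|w+e\|^2\le1+y$, then
\begin{align*}
\|e+\theta w\|^2&=(1-\theta)\|e\|^2+\theta\|e+w\|^2-\theta(1-\theta)\|w\|^2\\
&\le1-\frac{(\sigma-y)^2}{4\sigma}=1-\frac{2\beta_1^2}C .
\end{align*}
The density of $e_j$ is at most $1/\det\Lambda$. Thus $z_j$ is enumerated with probability at most
\[
1/n+\vartheta(1-2\beta_1^2/C)^{K/2}\le1/n+n^{\delta-\beta_1^2}.
\]

Collisions of distinct lattice points add at most one entry per probe in expectation. Each table therefore contributes $O(n^{1-\beta^2-\delta})$ probes and far entries. The search stops at the first entry within $cr$. The time and space bounds now follow from Section~\ref{sec:method} and $L=O(d)$.
\end{proof}

Letting $\beta\to0$ shows that any $\kappa>2/(c^2-1)$ gives an exponent below one. As $\kappa\to\infty$, the exponent tends to the data-independent value $4c^2/(c^2+1)^2$ of \cite{Christiani}.

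\subsection{A Covering Theorem}

For $0<\beta<1$ and $\kappa>0$, define the continuous function
\begin{equation}\label{eq:mu}
\mu(\beta,\kappa)=\beta+\beta\int_\beta^1b^{-2}e^{-\kappa(1-b^2)}\,db .
\end{equation}

\begin{theorem}\label{th:cover}
Let $0<\alpha<\mu(\beta,\kappa)$. There is $\eta>0$ such that the following holds for large $n$ and $\ln n\le d\le n^\eta$. Let $(B_z)$ be a finite family of Borel subsets of $\R^d$ with
\[
\gamma(B_z)\le n^{-\beta^2}\ \text{ for all }z,\qquad\sum_z\gamma(B_z)\le n^{1-\beta^2}.
\]
Then there is a set $X$ with $\gamma(X)\le n^{-\eta}$ such that, for $o\notin X$, no subfamily of at most $\kappa d/\ln n$ sets covers $\Ball(o,\sqrt{2(1-\alpha)d})$.
\end{theorem}

The idea is to smooth the sets until a typical point $o$ is outside all of them, and then to undo the smoothing gradually. Meanwhile we follow a point $x$ that stays as close to $o$ as it can while avoiding a chosen subfamily. The speed at which $x$ is pushed away is governed by the trace of a Hessian. Only few sets influence a given $x$, so few points $o$ lead to the same $x$. This keeps the determinant of the Hessian, and hence its trace, from being small. The passage from volume to determinant to trace follows the Alexandrov--Bakelman--Pucci method, as in Cabr\'e's proof of the isoperimetric inequality \cite{Cabre}.

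\begin{proof}
We first choose a small $\delta>0$, then $\eta$ small in terms of $\delta$, and then $n$ large. Constants in $O(\cdot)$ depend only on $\beta$ and $\kappa$. Put
\[
M=n^\eta,\qquad\varepsilon=M^{-6},\qquad L=\lfloor\kappa d/\ln n\rfloor\le d\le M .
\]
Let $t_j=j\delta$, and let $\tau=t_J$ be the first of these times with $\beta^2e^{2\tau}\ge1+2\delta$. Then $\tau=\ln(1/\beta)+O(\delta)$. Write $f_z(t,x)=P_t1_{B_z}(x)$ and
\[
h(t)=\kappa\max\{0,1-\beta^2e^{2t}\}.
\]

\smallskip\noindent\textbf{Step 1: Few smoothed sets are large at a typical point.}
We claim that for $0\le t\le\tau$,
\begin{equation}\label{eq:level}
\sum_z\gamma\{x:f_z(t,x)\ge\varepsilon/3\}\le n^{1-\beta^2e^{2t}+\delta}.
\end{equation}
Take $p=2e^{2\tau}/\delta$ and $p'=1+e^{2t}(p-1)\ge p$. By Markov's inequality and (F4), the term for $z$ is at most $(3/\varepsilon)^{p'}\gamma(B_z)^{p'/p}$. By the two hypotheses, the sum is at most $(3/\varepsilon)^{p'}n^{1-\beta^2p'/p}$. Now $p'/p\ge e^{2t}-\delta/2$, and $(3/\varepsilon)^{p'}\le n^{\delta/2}$ for small $\eta$. This proves \eqref{eq:level}.

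Put $N_j=M^{10}n^{1-\beta^2e^{2t_j}+\delta}$. Let $Y_j$ consist of the points outside $S_\delta$ and the points $x$ at which $f_z(t_j,x)\ge\varepsilon/3$ for more than $N_j$ indices $z$. By \eqref{eq:level}, (F1) and $d\ge\ln n$,
\begin{equation}\label{eq:Y}
\gamma(Y_j)\le2M^{-10}.
\end{equation}

\smallskip\noindent\textbf{Step 2: A penalized distance.}
Let $\varphi$ vanish on $(-\infty,\varepsilon]$, and let $\varphi''$ be the symmetric tent of height $1/\varepsilon$ on $[\varepsilon,3\varepsilon]$. Then $\varphi$ is $C^2$ and $\varphi(u)\ge\max\{0,u-2\varepsilon\}$.

Let $U$ be a set of at most $L$ indices. For $1\le i<J$ and $t\in[t_i,t_{i+1})$, define
\begin{multline*}
F_U(t,x)=e^t\Bigl(M^2\sum_{z\in U}\varphi(f_z(t,x))\\
+M^8\sum_{j=0}^{i-1}P_{t-t_j}1_{Y_j}(x)\Bigr).
\end{multline*}
At $t=\tau$ use the formula with $i=J-1$. All smoothing times here are at least $\delta$. So on each time interval $F_U$ is bounded and extends to a $C^2$ function on the closed interval. At the times $t_i$ it can only jump upward.

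Differentiating the Gaussian kernel and applying H\"older's inequality with exponents $4/3$ and $4$ gives
\[
\|\nabla f_z\|\le3^{1/4}f_z^{3/4}/\sqrt{e^{2t}-1}.
\]
Hence $\varphi''(f_z)\|\nabla f_z\|^2\le5\sqrt\varepsilon/\delta$. The sum of these terms over $U$, multiplied by $e^tM^2$, is $O(d/(\delta M))\le\delta d$. The chain rule and (F4) now give
\begin{equation}\label{eq:pde}
\partial_tF_U\ge F_U+\Delta F_U-\langle x,\nabla F_U\rangle-\delta d .
\end{equation}

For a point $o$, let
\[
\Psi(t)=\min_x\bigl(\tfrac12\|o-x\|^2+F_U(t,x)\bigr).
\]
The minimizers lie in a fixed compact set. So $\Psi$ is Lipschitz on each time interval, and its jumps are upward. Every minimizer $x$ satisfies
\begin{equation}\label{eq:contact}
o=x+\nabla F_U(t,x),\qquad H:=I+\nabla^2F_U(t,x)\succeq0 .
\end{equation}
Wherever $\Psi$ is differentiable inside an interval, $\Psi'(t)=\partial_tF_U(t,x)$. We also have $-2\langle x,o-x\rangle=\|o-x\|^2+\|x\|^2-\|o\|^2$. Thus \eqref{eq:pde} implies, for almost every $t$ and every minimizer $x$,
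\begin{equation}\label{eq:hj}
\Psi'\ge\Psi+\tr H-d+\tfrac12(\|x\|^2-\|o\|^2)-\delta d .
\end{equation}

\smallskip\noindent\textbf{Step 3: Small determinants are rare.}
For $t\in[t_i,t_{i+1})$, call $x$ \emph{tame} if $P_{t-t_{i-1}}1_{Y_{i-1}}(x)\le\varepsilon/3$. Let $A(t,x)=\{z:f_z(t,x)>\varepsilon\}$. We claim that a tame $x$ satisfies
\begin{equation}\label{eq:tame}
|A(t,x)|\le3N_{i-1}/\varepsilon,\qquad\|x\|=(1+O(\sqrt\delta))\sqrt d .
\end{equation}
Put $u=t-t_{i-1}\le2\delta$ and $x'=e^{-u}x+\sqrt{1-e^{-2u}}\,g$. Then $f_z(t,x)=\E f_z(t_{i-1},x')$. For each $z\in A(t,x)$, the event
\[
x'\notin Y_{i-1}\ \text{ and }\ f_z(t_{i-1},x')\ge\varepsilon/3
\]
therefore has probability at least $\varepsilon/3$. At most $N_{i-1}$ of these events occur together, which gives the first bound. Some outcome has both $x'\in S_\delta$ and $\|g\|\le2\sqrt d$, which gives the second.

For tame $x$ and small $\eta$, the number of subsets of $A(t,x)$ of size at most $L$ is consequently at most
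\begin{equation}\label{eq:labels}
(1+|A(t,x)|)^L\le e^{(h(t)+O(\delta))d}.
\end{equation}

Let $C_0=C_0(\beta,\kappa)$ be a large constant. Call $o$ \emph{degenerate at time $t$} if $o=x+\nabla F_U(t,x)$ for some $U$ with $|U|\le L$ and some tame $x$ with
\begin{equation}\label{eq:det}
|\det(I+\nabla^2F_U(t,x))|\le e^{-(h(t)+C_0\sqrt\delta)d}.
\end{equation}
An index outside $A(t,x)$ contributes neither to the gradient nor to the Hessian at $x$. So we may require $U\subseteq A(t,x)$ in this definition.

For each $U$, apply the area formula to the map $x\mapsto x+\nabla F_U(t,x)$, restricted to the tame $x$ that satisfy $U\subseteq A(t,x)$ and \eqref{eq:det}. The volume of the image is at most the integral of the absolute determinant. Sum over $U$. By \eqref{eq:labels}, each $x$ is counted at most $e^{(h(t)+O(\delta))d}$ times. By \eqref{eq:tame} and (F1), the tame points have volume at most $(2\pi e)^{d/2}e^{O(\sqrt\delta)d}$. So the degenerate points have volume at most
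\[
(2\pi e)^{d/2}e^{(O(\sqrt\delta)-C_0\sqrt\delta)d},
\]
where the implied constant does not depend on $C_0$. On $S_\delta$ the Gaussian density is at most $(2\pi e)^{-d/2}e^{\delta d/2}$. For large $C_0$ we conclude that, at every time $t$,
\begin{equation}\label{eq:deg}
\gamma\{o\in S_\delta:o\text{ is degenerate at }t\}\le e^{-\delta d}.
\end{equation}
The degenerate pairs $(t,o)$ form a $\sigma$-compact set, so Fubini's theorem applies to them.

\smallskip\noindent\textbf{Step 4: The exceptional set.}
Let $X$ consist of the points $o$ with at least one of these properties:
\begin{enumerate}
\item $o\notin S_\delta$;
\item $f_z(\tau,o)>\varepsilon$ for some $z$;
\item $M^8\sum_{j\le J-2}P_{\tau-t_j}1_{Y_j}(o)>1$;
\item $o\in S_\delta$, and $o$ is degenerate for a set of times of measure greater than $\delta$.
\end{enumerate}
By (F1), \eqref{eq:level}, \eqref{eq:Y} and \eqref{eq:deg}, respectively,
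\[
\gamma(X)\le2e^{-\delta^2d/8}+n^{-\delta}+\frac{2J}{M^2}+\frac\tau\delta e^{-\delta d}\le n^{-\eta}.
\]
The set $X$ does not depend on $U$.

\smallskip\noindent\textbf{Step 5: Finding an uncovered point.}
Fix $o\notin X$ and any $U$ with $|U|\le L$. Taking $x=o$ shows $\Psi(\tau)\le e^\tau\le\delta d$. Since $\tr H\ge0$, inequality \eqref{eq:hj} gives $\Psi'\ge-2d$. The jumps are upward, so $\Psi(t)=O(d)$ throughout $[\delta,\tau]$.

At every minimizer we then have $F_U=O(M)$. So each term $P_{t-t_j}1_{Y_j}(x)$ is $O(M^{-7})\le\varepsilon/3$, and the minimizer is tame. If $o$ is not degenerate at time $t$, then \eqref{eq:contact} and the arithmetic--geometric mean inequality give
\[
\tr H\ge d(\det H)^{1/d}\ge\bigl(e^{-h(t)}-O(\sqrt\delta)\bigr)d .
\]

Let $\nu=1-\Psi/d$. By \eqref{eq:hj} and \eqref{eq:tame}, at almost all non-degenerate times
\[
(e^{-t}\nu)'\le-e^{-t-h(t)}+O(\sqrt\delta).
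\]
The degenerate times have measure at most $\delta$, and at almost all of them the derivative is at most $O(\sqrt\delta)$. The jumps of $\nu$ are downward. Integrating from $\delta$ to $\tau$ and substituting $b=\beta e^t$, we get
\begin{align*}
e^{-\delta}\nu(\delta)&\ge\beta+\int_0^{\ln(1/\beta)}e^{-t-h(t)}\,dt-O(\sqrt\delta)\\
&=\mu(\beta,\kappa)-O(\sqrt\delta).
\end{align*}

Let $x$ be a minimizer at time $\delta$. It follows that
\[
\|o-x\|^2\le2\bigl(1-\mu(\beta,\kappa)+O(\sqrt\delta)\bigr)d .
\]
Moreover, $\sum_{z\in U}f_z(\delta,x)\le O(d/M^2)+2\varepsilon L\le1/2$. So the point $q=e^{-\delta}x+\sqrt{1-e^{-2\delta}}\,g$ lies outside $\bigcup_{z\in U}B_z$ with probability at least $1/2$. With probability at least $3/4$ we have $\|g\|\le2\sqrt d$, and then $\|q-x\|=O(\sqrt{\delta d})$. Some $q$ has both properties. Since $\alpha<\mu(\beta,\kappa)$, it lies in $\Ball(o,\sqrt{2(1-\alpha)d})$ when $\delta$ is small enough.
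\end{proof}

\subsection{The Bounds on the Exponent}

\begin{theorem}\label{th:lower}
Fix $c>1$, $\kappa>0$ and $0<\beta<1$ with $1-1/c^2<\mu(\beta,\kappa)$, and let $\ln n\le d\le n^{o(1)}$. Run any succinct scheme on the Gaussian instance. With probability $1-o(1)$ over the data and the seed, if the index is boundary-free and has size at most $\kappa nd/\ln n$, then $\E_{q\sim\gamma}W(q)>n^{1-\beta^2}$.
\end{theorem}

\begin{proof}
Choose $\beta_1<\beta$ and $\kappa_1>\kappa$ with $1-1/c^2<\mu(\beta_1,\kappa_1)$. Put $\theta=(1-\kappa/\kappa_1)/2$. Call a region light if its measure is at most $n^{-\beta_1^2}$.

Fix the seed. Consider a description whose regions have total measure at most $n^{1-\beta^2}$. Apply Theorem~\ref{th:cover}, with $\beta_1$ and $\kappa_1$, to its light regions. The resulting set $X$ contains $\theta n$ or more data points with probability at most $2^nn^{-\eta\theta n}$. There are $2^{o(n\log n)}$ descriptions, so with probability $1-o(1)$ this happens for none of them.

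Suppose now that a boundary-free index of the stated size has
\[
\E_qW(q)=\sum_z\gamma(B_z)(1+|\DD_z|)\le n^{1-\beta^2}.
\]
Its description is one of those considered. The buckets that are not light hold at most $n^{1-\beta^2+\beta_1^2}=o(n)$ entries. At least $2\theta n$ points have at most $\kappa_1d/\ln n$ copies. So at least $\theta n$ points have their balls covered by that many light regions. All these points lie in $X$, which is the event just excluded.
\end{proof}

\begin{lemma}\label{le:explicit}
Let $\alpha=1-1/c^2$ and $0<\beta<1$. If $\rho_G(c,\kappa)\le1-\beta^2$, then $\alpha\ge\mu(\beta,\kappa)$. The latter inequality implies $\beta<\alpha$ and
\begin{align}
\kappa&\ge\frac1{1-\beta}\ln\frac{1-\beta}{\alpha-\beta}\ge\frac{1-\alpha}{(1-\beta)^2},\label{eq:lb1}\\
2\kappa&\ge\frac\beta{\alpha-\beta}-\frac\beta{1-\beta}.\label{eq:lb2}
\end{align}
\end{lemma}

\begin{proof}
If $\alpha<\mu(\beta,\kappa)$, the same holds for a slightly smaller $\beta$. Theorem~\ref{th:lower} then gives $\rho_G>1-\beta^2$. This proves the first claim.

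Put $V=(1-\beta)/\beta$ and $\phi(v)=1-(1+v)^{-2}$. Substituting $b=1/(1+v)$ in \eqref{eq:mu} gives
\[
\alpha-\beta\ge\beta\int_0^Ve^{-\kappa\phi(v)}\,dv>0 .
\]
The mean of $\phi$ on $[0,V]$ is $1-\beta$. By Jensen's inequality, $\alpha-\beta\ge(1-\beta)e^{-\kappa(1-\beta)}$. Together with $\ln(1/u)\ge1-u$, this is \eqref{eq:lb1}.

Since $\phi(v)\le2v$, the integral is also at least $(1-e^{-2\kappa V})/(2\kappa)\ge V/(1+2\kappa V)$. This is \eqref{eq:lb2}.
\end{proof}

\begin{theorem}\label{th:main}
In the setting of Definition~\ref{def:exp}, for all $c>1$ and $\kappa>0$,
\[
\chi(c,\kappa)\le\rho_W(c,\kappa)\le7\chi(c,\kappa).
\]
\end{theorem}

\begin{proof}
Suppose $\rho_G(c,\kappa)\le1-\beta^2$ with $0<\beta<1$. By Lemma~\ref{le:explicit},
\begin{equation}\label{eq:gap}
1-\beta\ge\max\{1/c^2,\ 1/(c\sqrt\kappa)\}.
\end{equation}
Since $1-\beta^2\ge1-\beta$, it follows that $\rho_G\ge\chi$.

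Now take a worst-case scheme for ratio $c$, and run it on the Gaussian instance with a ratio $c_1>c$. By (F1), some data point is within $cr$ of the query with probability at most $ne^{-\Omega(d)}=n^{-\omega(1)}$. Expected cost and expected work thus differ by $o(1)$. Hence $\rho_W(c,\kappa)\ge\chi(c_1,\kappa)$. Letting $c_1\to c$ proves the lower bound.

For the upper bound, let $u=2/c^2+\sqrt2/(c\sqrt\kappa)$. If $u\ge1$, then $7\chi\ge1$ and a single bucket suffices. Otherwise take $\beta=1-u$. Then
\[
c^2(1-\beta)^2-(1-\beta^2)>c^2u(u-2/c^2)\ge2/\kappa .
\]
So $\beta$ is admissible in Theorem~\ref{th:index}, and $\kappa>\klat(c,\beta)$. As $d=\omega(\log n)$, this strict inequality absorbs the $O(1)$ extra tables. As $L=n^{o(1)}$, we get $\rho_W\le1-\beta^2\le2u\le7\chi$.
\end{proof}

\begin{remark}
Theorem~\ref{th:lower} also applies when $d=\lceil C\ln n\rceil$ with $C\ge1$ and the number $L$ of tables is a constant. On the Gaussian instance, the work of a succinct boundary-free scheme then has exponent at least $\min\{1,\sqrt{C/L}/c\}$. With a number of tables independent of $c$, no choice of bucket shape makes this exponent decay faster than $1/c$.
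\end{remark}

\section{Sharper Bounds for Gaussian Data}\label{sec:gauss}

On the sphere, the same assignment rule comes close to the lower bound. For $0<\beta<\alpha<1$, define
\begin{align}
\ksph(\alpha,\beta)&=\int_\alpha^1\frac{a\,da}{(a-\beta)^2}\notag\\
&=\ln\frac{1-\beta}{\alpha-\beta}+\frac\beta{\alpha-\beta}-\frac\beta{1-\beta}.\label{eq:ksph}
\end{align}

\begin{lemma}\label{le:sphere}
In the setting of Definition~\ref{def:exp}, let $0<\beta<\alpha=1-1/c^2$ and $\kappa>\ksph(\alpha,\beta)$. Then $\rho_G(c,\kappa)\le1-\beta^2$. The scheme has data-independent regions and expected query time $O(n^{1-\beta^2})$ on the Gaussian instance.
\end{lemma}

\begin{proof}
Choose $\beta<\beta_1<\alpha_1<\alpha$ with $\kappa>\ksph(\alpha_1,\beta_1)$. Let $\delta$ be a small constant and $k$ a large one. Write $\hat q=q/\|q\|$. If $o,q\in S_\delta$ and $\|o-q\|\le r$, then $\langle\hat o,\hat q\rangle\ge(\alpha-\delta)/(1+\delta)\ge\alpha_1$. Put
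\[
\zeta=(1-\delta)\sqrt{\frac{2\ln n}{(1+\delta)d}}=o(1).
\]

\emph{Tables.} We use product codes, as in \cite{BDGL}. Each table has its own $k$ arrays of $\lceil n^{1/k}\rceil$ independent centered Gaussian vectors of covariance $I/((1+\delta)kd)$. Its $O(n)$ buckets are the sums $z$ of one vector from each array. The region of $z$ is
\[
B_z=(\R^d\setminus S_\delta)\cup\{q\in S_\delta:\langle z,\hat q\rangle\ge\beta_1\zeta\}.
\]
One further overflow bucket has region $\R^d$.

Set $a_1=\alpha_1$ and
\[
w_j=\zeta\,\frac{a_j-\beta_1}{a_j},\qquad a_{j+1}=a_j+\frac{\zeta^2(a_j-\beta_1)^2}{2a_j}-\zeta^4 .
\]
The number $L$ of tables is the first index with $a_{L+1}>1$. Comparison with the integral gives $L=(2+o(1))\zeta^{-2}\ksph(\alpha_1,\beta_1)$. This is at most $\kappa d/\ln n$ for small $\delta$.

\emph{Insertion.} Start with $x_1=\hat o$. In table $j$, choose the bucket $z_j$ maximizing $\langle z_j,x_j\rangle$. Let $x_{j+1}$ be $x_j-w_jz_j$ scaled to unit length. Store $o$ in $z_1,\dots,z_L$ if $o\in S_\delta$ and
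\begin{equation}\label{eq:good}
\|z_j\|\le1,\quad\langle z_j,x_j\rangle\ge\zeta\qquad\text{for all }j.
\end{equation}
Otherwise store it only in the overflow bucket.

\emph{Correctness.} Suppose that a query $q$ within $r$ of $o$ probes no bucket containing $o$. Then $o,q\in S_\delta$ and \eqref{eq:good} holds, so $\langle\hat q,x_1\rangle\ge a_1$. If $\langle\hat q,x_j\rangle\ge a_j$, then
\begin{align*}
\langle\hat q,x_{j+1}\rangle&\ge\frac{a_j-w_j\beta_1\zeta}{\sqrt{1-2w_j\zeta+w_j^2}}\\
&\ge(a_j-w_j\beta_1\zeta)(1+w_j\zeta-w_j^2/2)\ge a_{j+1},
\end{align*}
where we used $0<w_j\le\zeta$. By induction $\langle\hat q,x_{L+1}\rangle>1$, which is impossible.

\emph{Work.} By (F1), the query and all data points lie in $S_\delta$, and all sums $z$ have norm at most $1$, except with probability $n^{-\omega(1)}$. The vector $x_j$ is independent of table $j$. The maximum of $N$ standard normals is below $(1-\delta)\sqrt{2\ln N}$ with probability $\exp(-N^{\Omega(1)})$. So each array contributes at least $\zeta/k$ to $\langle z_j,x_j\rangle$, and the overflow bucket is empty, except with probability $n^{-\omega(1)}$.

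By (F1), a bucket with $\|z\|\le1$ is probed with probability at most $e^{-d\beta_1^2\zeta^2/2}+n^{-\omega(1)}$. There are $O(Ln)$ buckets and entries. The expected work is therefore
\[
O\bigl(Ln^{1-\beta_1^2(1-\delta)^2/(1+\delta)}\bigr),
\]
which is polynomially smaller than $n^{1-\beta^2}$ for small $\delta$.

To list the probed buckets, sort each array by inner product with $\hat q$. Then search depth first, stopping in an array once the best completion falls below $\beta_1\zeta$. This takes $n^{1/k+o(1)}$ time in total, plus $n^{o(1)}$ per unit of work. A large $k$ gives the stated time.
\end{proof}

\begin{theorem}\label{th:sharp}
In the setting of Definition~\ref{def:exp}, the following hold for $c>1$ and $\alpha=1-1/c^2$.
\begin{enumerate}
\item $\rho_G(c,\kappa)<1$ if and only if $\kappa>\ln\frac{c^2}{c^2-1}$.
\item Let $\frac{2c^2-1}{c^4}<\rho<1$ and $\beta=\sqrt{1-\rho}$. Then
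\[
\tfrac13\ksph(\alpha,\beta)\le\inf\{\kappa:\rho_G(c,\kappa)\le\rho\}\le\ksph(\alpha,\beta).
\]
No constant $\kappa$ has $\rho_G(c,\kappa)\le\frac{2c^2-1}{c^4}$.
\item For fixed $\kappa$ and $c\to\infty$, $\rho_G(c,\kappa)=\frac{2+o(1)}{c\sqrt\kappa}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) If $\rho_G<1$, then \eqref{eq:lb1} holds for some $\beta>0$, and it gives $\kappa>\ln(1/\alpha)$. Conversely, $\ksph(\alpha,\beta)\to\ln(1/\alpha)$ as $\beta\to0$, so Lemma~\ref{le:sphere} applies.

2) Note that $1-\alpha^2=(2c^2-1)/c^4$. The upper bound is Lemma~\ref{le:sphere}. If $\rho_G\le\rho$, the logarithm in \eqref{eq:ksph} is at most $\kappa$ by \eqref{eq:lb1}. The remaining terms total at most $2\kappa$ by \eqref{eq:lb2}. The last claim is the condition $\beta<\alpha$ in Lemma~\ref{le:explicit}.

3) We have $\ksph(\alpha,\beta)\le(1-\alpha)/(\alpha-\beta)^2$. So every $\beta>0$ with $1-\beta>1/c^2+1/(c\sqrt\kappa)$ is attainable. Inequality \eqref{eq:gap} matches this to first order.
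\end{proof}

\begin{remark}
If false negatives are tolerated, the first table of Lemma~\ref{le:sphere} is enough. Fix a near pair $o,q\in S_\delta$. The component of $z_1$ orthogonal to $\hat o$ remains Gaussian, with variance at most $1/d=o(\zeta^2)$ in each direction. So $\langle z_1,\hat q\rangle\ge\alpha_1\zeta-o(\zeta)\ge\beta_1\zeta$ with probability $1-o(1)$. One copy thus attains every exponent above $(2c^2-1)/c^4$ on the Gaussian instance. The need for $\Omega(d/\log n)$ copies comes entirely from excluding all misses.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have quantified the conflict between index size, hash boundaries and query cost. For succinct bucket schemes at one radius, with $d=\omega(\log n)$ and $d=n^{o(1)}$, the optimal boundary-free exponent is within a factor of seven of $\chi(c,\kappa)$. On Gaussian data we located the threshold for an exponent below one exactly, and the rest of the trade-off within a factor of three in the number of copies. The results are asymptotic, and we have not evaluated BF-LSH experimentally. We leave open whether $\ksph$ is the exact curve, and whether the same number of copies can serve all radii at once.

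\end{document}
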